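# Congestion, Generalized Stems and Control Energy of Switched Linear Continuous-Time Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the input energy needed to control a large switched linear continuous-time system in a fixed time. The switching signal is designed in advance, and the energy is that of the worst unit target. For graphs with bounded degrees, bounded weights and a fixed number of inputs, we introduce a congestion index defined by network flows. When the number of subsystems is unrestricted, this index determines the logarithm of the least achievable energy within a constant factor. It is asymptotically exact when all paths have logarithmic length. On a generalized stem of logarithmic height with weights bounded away from zero, the given subsystems already attain this optimum, and a linear-time recursion evaluates it. As a consequence, the least energy among all $n$-state systems with a fixed number $N\ge2$ of subsystems, a fixed number of inputs, and matrices of norm at most one is $n^{(1+o(1))\log_N n}$.

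## I. Introduction

A switched system moves between several subsystems according to a signal that the designer may choose. It can be controllable even if none of its subsystems is [1]. When only the zero-nonzero patterns are known, the relevant notion is structural controllability, due to Lin [2] for linear time-invariant (LTI) systems and to Liu, Lin and Chen [3] for switched systems. Zhang, Xia and Li [4] completed the proof of the criterion in [3] and found the structure behind it. In their theory Lin's stems, which are paths, become *generalized stems*: trees in which the edges leaving a vertex belong to different subsystems.

Structural controllability says nothing about the size of the input. For LTI networks with few inputs, the energy often grows exponentially with the number of states [5]–[8], and it has been related to the length of control chains [9]. Li et al. [10] found that temporal networks can need orders of magnitude less energy, and analyzed its dependence on the duration of the snapshots [11]. In the other direction, modulating finitely many edges of a difficult-to-control symmetric discrete-time network does not keep its energy bounded as the network grows [12]. To our knowledge, it has not been determined how much energy switching can save in a large network, or which property of the graph decides this.

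In this paper, we show that the deciding property is congestion. Send one unit of flow from the inputs to each vertex of a set $S$. An edge carrying $f$ units is shared in time among them, which attenuates each by a factor of about $f$. This leads to the cost $\sum_e f(e)\ln f(e)$ and to a *congestion index* $\mathcal H$. For a fixed horizon and a fixed number of inputs, we prove the following.

1. On every bounded-degree graph whose states are reachable from the inputs, the least energy $\mathcal E^*$ achievable with bounded weights and any number of subsystems satisfies $\ln\mathcal E^*=\Theta(\mathcal H)$. If all paths have length $o(\ln^2n/\ln\ln n)$, then $\ln\mathcal E^*=(2+o(1))\mathcal H$ (Theorem 1 and Corollary 1).
2. On every generalized stem of height $O(\ln n)$, with a fixed number of subsystems and weights of order one, the energy of the given system satisfies $\ln\mathcal E=(2+o(1))\mathcal H$. One switching signal serves all such stems of given size and height (Theorem 2).
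3. Balanced generalized stems are asymptotically optimal among all systems with $N\ge2$ subsystems of norm at most one, sparse or not (Corollary 3).

Several classical ideas enter the proofs. The lower bound uses the noncolliding path expansion of determinants [13], a continuous-time counterpart of the linkings in [4]. The upper bounds use start-time delays from packet routing [14], a net argument from sparse recovery [15], and polynomial sequences in nilpotent groups [16].

Section II gives the preliminaries and motivations. Section III introduces the graph invariants and proves the energy formulas. Section IV concludes.

**Notations:** $[N]=\{1,\dots,N\}$ and $0\ln0=0$. The coordinate vector of a vertex $v$ is $\mathbf e_v$. Unmarked norms are Euclidean or spectral. Throughout, $n\ge3$ and $\epsilon\in(0,1)$. Constants $C$ may change from line to line. They depend only on $T,\Delta$ in Sections III-A and III-B, and only on $T,N,a_0$ afterwards. Subscripts show further dependence.

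## II. Preliminaries and Motivations

### A. Control energy of switched systems

Fix $T>0$ and consider
$$\dot x(t)=A_{\sigma(t)}x(t)+B_{\sigma(t)}u(t),\qquad x(0)=0,\tag{1}$$
where $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$, and $\sigma:[0,T]\to[N]$ has finitely many switches. Subsystems with separate inputs, as in [4], are covered by padding the $B_i$ with zero columns. Let $\Phi$ be the transition matrix and let
$$W_\sigma=\int_0^T\Phi(T,t)B_{\sigma(t)}B_{\sigma(t)}^\top\Phi(T,t)^\top dt .$$
If $W_\sigma$ is invertible, the least value of $\int_0^T\|u\|^2dt$ that reaches $\xi$ is $\xi^\top W_\sigma^{-1}\xi$.

**Definition 1.** The energy of a signal $\sigma$ is $\mathcal E_\sigma=1/\lambda_{\min}(W_\sigma)$. The *control energy* of system (1) is $\mathcal E=\inf_\sigma\mathcal E_\sigma$.

Thus the signal is optimized, but it is chosen before the target. For a given signal, this is the worst-case measure of [10], [11].

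### B. Graph-theoretic preliminaries

Let $\mathcal G=(X\cup U,E)$ be a digraph with $n$ state vertices $X$ and $m$ input vertices $U$. No edge enters $U$, and self-loops are allowed. All in-degrees and out-degrees are at most $\Delta$, where $\Delta\ge2$. We assume that every state vertex is reachable from $U$ and that no input is isolated, so $m\le\Delta n$.

The *radius* $R$ is the largest distance from $U$ to a state vertex. The *height* $K$ is the largest number of edges of a simple path starting in $U$.

System (1) is *carried by* $\mathcal G$ if each nonzero entry of each $A_i$ and $B_i$ corresponds to an edge of $\mathcal G$ and has modulus at most one. Let $\mathcal E^*(\mathcal G)$ be the infimum of $\mathcal E$ over all systems carried by $\mathcal G$, with any number of subsystems.

The *colored union graph* $\mathcal G_c$ of a given system has an edge of color $i$ for each nonzero entry of $A_i$ or $B_i$.

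**Definition 2 ([4]).** A *generalized stem* is a directed tree that starts at an input vertex with one outgoing edge, and in which edges with a common tail have different colors.

The head of the input edge is the *root* $r$. The *depth* $d(v)$ is the distance from the input, so $d(r)=1$. A stem of height $K$ with $N\ge2$ colors has at most $N^K$ state vertices.

We will need one inequality from the literature.

**Lemma 1 (Carbery–Wright [17]).** There is an absolute constant $C_0$ with the following property. If $t$ is uniform on a convex body and $F\ne0$ is a polynomial of degree at most $\ell$, where $\ell\ge1$, then for all $\delta>0$,
$$\mathbb P\{|F(t)|\le\delta(\mathbb EF^2)^{1/2}\}\le C_0\ell\,\delta^{1/\ell}.$$

### C. Motivations

Without switching, no choice of graph makes the energy small. Let $(A,B)$ be carried by $\mathcal G$, and put $k=\lfloor(n-1)/m\rfloor$. Some unit vector $p$ satisfies $p^\top A^jB=0$ for all $j<k$. Hence $\|p^\top e^{tA}B\|\le\Delta e^{\Delta T}(\Delta T)^k/k!$ on $[0,T]$. For fixed $m$ this gives
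$$\ln\mathcal E\ge(2-o(1))\frac nm\ln n.\tag{2}$$

A generalized stem can reach $n$ vertices within $O(\ln n)$ steps, so a much smaller energy may be possible. Distances and degrees alone, however, do not determine it.

**Example 1.** Take a complete binary tree with $k$ levels, whose left and right edges have colors 1 and 2, and a path with $k$ vertices. In the first stem, the input drives the path and the path drives the tree. In the second, the input drives the tree and the path hangs from a leaf. All weights are one. Both systems are controllable, and they have the same size, radius and degree sequence. We will see that the first needs roughly the cube of the energy of the second.

## III. Main Results

The first two subsections treat general graphs. The last two treat generalized stems, whose subsystems are prescribed.

### A. Congestion index

For a nonempty $S\subseteq X$, an *$S$-flow* is a function $f:E\to\mathbb Z_{\ge0}$ whose inflow minus outflow is $1$ on $S$ and $0$ on $X\setminus S$. Write $|f|=\sum_ef(e)$. The *mean length* and the *cost* of $f$ are
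$$l(f)=\frac{|f|}{|S|},\qquad c(f)=\max\Big\{\frac1{|S|}\sum_ef(e)\ln f(e),\ \ l(f)\ln l(f)\Big\}.$$
The first term accounts for several units sharing an edge. The second accounts for the hops of one unit sharing the horizon.

**Definition 3.** Let $c(S)$ be the least cost of an $S$-flow. The *congestion index* is
$$\mathcal H=\max_{\emptyset\ne S\subseteq X}c(S).$$
Let $L$ be the least number such that every $S$ has a flow with $c(f)\le\mathcal H$ and $l(f)\le L$.

**Lemma 2.**

(a) $L\le K$, $\ L\ln L\le\mathcal H$, and $R\ln R\le\mathcal H\le R\ln n$.

(b) For fixed $m,\Delta$ and $s=|S|\to\infty$, we have $c(S)\ge(1-o(1))\ln^2s/(2\ln\Delta)$, uniformly in $\mathcal G$.

**Proof:** (a) Removing a cycle from a flow increases neither its cost nor its mean length, so $L\le K$. The second bound follows from $c(f)\ge l(f)\ln l(f)$. A single vertex at distance $R$ gives $\mathcal H\ge R\ln R$. Routing along shortest paths gives $\mathcal H\le R\ln n$.

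(b) At most $m\Delta^j$ state vertices have distance less than $j$ from $U$. At most $m\Delta^j$ edges lead from distance $j-1$ to distance $j$. If $m\Delta^j\le s/\ln s$, these edges carry at least $s'=s-s/\ln s$ units. By convexity they contribute at least $s'\ln(s'/(m\Delta^j))$ to $\sum_ef(e)\ln f(e)$. Summing over these $j$ proves the claim. $\square$

The next proposition relates flows to the principal submatrices $W_{\sigma,S}$ of the Gramian.

**Proposition 1.** For every system carried by $\mathcal G$, every $\sigma$, and every $S\subseteq X$ of size $s\ge1$,
$$(\det W_{\sigma,S})^{1/(2s)}\le C_\epsilon\sqrt m\,s^2e^{-(1-\epsilon)c(S)}.$$

**Proof:** For $t_1<\dots<t_s$ and $u_1,\dots,u_s\in U$, let $\Omega$ be the minor on the rows $S$ of the matrix with columns $\Phi(T,t_j)B_{\sigma(t_j)}\mathbf e_{u_j}$. The integral Cauchy–Binet formula gives
$$\det W_{\sigma,S}=\sum_{u_1,\dots,u_s}\int_{t_1<\dots<t_s}\Omega^2\le(mT)^s\sup\Omega^2.\tag{3}$$

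Let $a_e(t)$ be the weight of edge $e$ at time $t$. Consider the exterior product of the vectors $\Phi(t,t_j)B_{\sigma(t_j)}\mathbf e_{u_j}$ with $t_j\le t$. It gains one factor at each $t_j$. Between these times it evolves under $\sum_ea_e(t)\hat E_e$, where the sum runs over state edges.

Regard a basis multivector as a set of vertices holding one token each. For $e=(v,v')$, the operator $\hat E_e$ moves the token at $v$ to $v'$, up to sign. It gives zero if $v$ is empty or if $v'$ holds another token. The Peano–Baker series therefore writes $\Omega$ as an absolutely convergent sum of integrals over *histories*, with integrands of modulus at most one. In a history, token $j$ enters from $u_j$ at time $t_j$ and then jumps along state edges. No two tokens ever share a vertex, and the final positions form $S$.

Fix the walks $P_1,\dots,P_s$ of the tokens, and let $f$ be the $S$-flow they form. The admissible jump times form a set $V\subseteq[0,T]^{|f|-s}$, whose volume we bound in two ways.

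First, the jumps of each token are ordered, so
$$\operatorname{vol}V\le T^{|f|-s}\Big/\prod_j(|P_j|-1)!.$$

Second, a vertex holds at most one token, so the history can be recovered from the unordered set of jump times on each edge. Hence the images of $V$ under permutations of coordinates belonging to the same edge are disjoint up to null sets. This gives
$$\operatorname{vol}V\le T^{|f|-s}\Big/\prod_{e\text{ a state edge}}f(e)!.$$

Now use $k!\ge(k/e)^k$, $(k-1)!\ge(k/2e)^k$, and the convexity of $k\ln k$. The input edges contribute at most $s\ln s$ to $\sum_ef(e)\ln f(e)$. The two bounds together yield
$$\operatorname{vol}V\le s^sC^{|f|}e^{-s\,c(f)}.$$

At most $\Delta^k$ walks of length $k$ end at a given vertex. Thus the sum of $(2\Delta)^{-|f|}$ over all $(P_1,\dots,P_s)$ is at most $s!$. Consequently
$$|\Omega|^{1/s}\le s^2\sup_f\exp\big(C\,l(f)-c(f)\big).$$
Since $c(f)\ge l(f)\ln l(f)$, we have $C\,l(f)\le\epsilon\,c(f)+C_\epsilon$. Substituting in (3) completes the proof. $\square$

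### B. Energy formula for bounded-degree graphs

**Theorem 1.** For every graph $\mathcal G$ as in Section II-B,
$$(1-\epsilon)\mathcal H-C_\epsilon\ln n\ \le\ \tfrac12\ln\mathcal E^*(\mathcal G)\ \le\ (1+\epsilon)\mathcal H+C_\epsilon(L\ln L+\ln n).$$
The upper bound is achieved by subsystems that each consist of vertex-disjoint edges of weight one.

**Proof:** The lower bound follows from Proposition 1, because $\lambda_{\min}(W_\sigma)^s\le\det W_{\sigma,S}$.

For the upper bound, put
$$\kappa=\mathcal H+\ln n+3,\qquad\omega=\kappa^\alpha,\qquad D=(4\alpha+3)\kappa.$$
Here $\alpha\ge1/\epsilon$ depends only on $\epsilon,\Delta,T$, and is so large that
$$\omega>768\Delta D^6/T\tag{4}$$
for every $\kappa\ge3$. From $L\ln L\le\kappa$ we get $L\le2\kappa/\ln\kappa$. Hence
$$\bar\varphi:=(1+\epsilon)(\mathcal H+L\ln\omega)+1\le D.$$
We choose routes in Step 1, a switching signal in Step 2, and the input in Step 3.

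*Step 1.* Given $S$ of size $s$, let $f$ be an $S$-flow that minimizes
$$J(f)=\sum_e\ln\big(\omega^{f(e)}f(e)!\big).$$
Its support is acyclic. Comparison with the flow in Definition 3 gives $J(f)\le s(\mathcal H+L\ln\omega)$. Also, $|f|\le J(f)/\ln\omega\le\epsilon J(f)$.

We use the usual potentials of a minimum-cost flow [18]. Merge the inputs into one source. Give each edge the length $\ln(\omega(f(e)+1))$, and if $f(e)\ge1$, add its reverse with length $-\ln(\omega f(e))$. By optimality there is no negative cycle. The distance $\varphi$ from the source thus vanishes on $U$, and on each edge $e=(v,v')$ with $f(e)\ge1$ it satisfies
$$\ln(\omega f(e))\le\varphi(v')-\varphi(v)\le\ln(\omega(f(e)+1)).\tag{5}$$
Using $(k+1)^k\le e^kk!$, we obtain
$$\sum_{x\in S}\varphi(x)=\sum_{e=(v,v')}f(e)\big(\varphi(v')-\varphi(v)\big)\le J(f)+|f|\le s(\bar\varphi-1).$$
Since $\varphi\ge0$ on $S$, at least $s/D$ vertices $x\in S$ have $\varphi(x)\le\bar\varphi$.

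Decompose $f$ into paths $P_x$ from $U$ to $x\in S$, and let $f(v)$ count the paths meeting $v$. Then $\sum_vf(v)\le2|f|\le2sD$. Put $\Lambda=8\Delta D^2$, and call an edge *thin* if $f(e)<f(v)/\Lambda$ for one of its ends $v$. The number of paths that use a thin edge is at most $2\Delta\sum_vf(v)/\Lambda\le s/(2D)$.

Hence there is $S'\subseteq S$ with $|S'|\ge s/(2D)$ such that, for $x\in S'$, the path $P_x$ has no thin edge and $\varphi(x)\le\bar\varphi$. Let $\mathcal D$ be the union of these paths. By (5), $0\le\varphi\le\bar\varphi$ on $\mathcal D$, and every path in $\mathcal D$ has at most $D$ edges.

Start with $S=X$ and repeat the construction on $S\setminus S'$. After at most $2D\ln n+1\le3D^2$ *rounds*, the graphs $\mathcal D$ cover $X$.

*Step 2.* Consider one round. The *level* of a vertex is the length of the longest path of $\mathcal D$ ending there. The round has one *phase* for each positive level, in decreasing order. There are at most $3D^3$ phases in all, and each receives its own time window of length $T_0=T/(3D^3)$.

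In the phase of level $k$, take for each vertex of that level one path $P_x$, $x\in S'$, through it. Call the part of $P_x$ up to that vertex a *route*. Levels increase along paths, so different routes of a phase come from different $P_x$. Thus at most $f(v)$ of them meet any vertex $v$.

A route switches on its edges one after another, without pauses. Edge $e$ is on for the time
$$\tau_e=\frac2{\omega f(e)}.$$
The route *occupies* $v$ while one of its edges incident to $v$ is on. Since no edge is thin, this lasts at most $4\Lambda/(\omega f(v))$.

Choose the starting times one by one in the first half of the window. At a shared vertex $v$, an earlier route rules out starting times of measure at most $8\Lambda/(\omega f(v))$. A route has at most $2D$ vertices, so the total excluded measure is at most $16D\Lambda/\omega$. By (4), this is less than $T_0/2$. We can therefore ensure that no vertex is occupied by two routes at once. Each route lasts at most $2D/\omega<T_0/2$, so it ends within the window.

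At every instant, the edges that are on are vertex-disjoint. Give them weight one and all other edges weight zero. This defines the subsystems and the signal, independently of the target.

*Step 3.* Let $\|\xi\|\le1$. We arrange that each round sets $x_v=\xi_v$ on its graph $\mathcal D$ and leaves the other states unchanged. In particular, $|x_v|\le1$ at the start of every round.

While $e=(v,v')$ is on, $x_v$ is constant and $x_{v'}$ changes by $\tau_ex_v$. For $v\in U$, we hold the input constant during this time and call its value $x_v$. Each visit of a route thus writes a new value at a vertex. We prescribe these values for the whole round, in order of decreasing level.

- The route ending at $v$ must write $\xi_v$. It is the last route of the round to visit $v$.
- A route leaving $v$ along $e=(v,v')$ must write $(z'-z'')/\tau_e$ at $v$. Here $z'$ is the value it must write at $v'$, and $z''$ is the preceding value at $v'$. Both are already prescribed, since $v'$ has a higher level.

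The values at $U$ define the input, which is zero at all other times. By induction on time, the trajectory takes all the prescribed values.

Let $Z_v$ be the largest modulus of a value at $v$ in this round. Then
$$Z_v\le\max\Big\{1,\ \max_{e=(v,v')\in\mathcal D}\omega f(e)Z_{v'}\Big\}.$$
By (5) and downward induction on the level, $Z_v\le e^{\bar\varphi-\varphi(v)}$. Every input is therefore bounded by $e^{\bar\varphi}$, and $\mathcal E_\sigma\le mTe^{2\bar\varphi}$.

Finally, separating the cases $L\ge\sqrt\kappa$ and $L<\sqrt\kappa$ gives
$$L\ln\omega\le2\alpha L\ln L+\epsilon\kappa+C_\epsilon.$$
So $\bar\varphi\le(1+3\epsilon)\mathcal H+C_\epsilon(L\ln L+\ln n)$. Replace $\epsilon$ by $\epsilon/3$. $\square$

**Corollary 1.** Fix $m,\Delta,T$ and let $n\to\infty$. Then $\ln\mathcal E^*(\mathcal G)=\Theta(\mathcal H)$. If $L\ln L=o(\mathcal H)$, and in particular if $K=o(\ln^2n/\ln\ln n)$, then
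$$\ln\mathcal E^*(\mathcal G)=(2+o(1))\mathcal H.$$

**Proof:** By Lemma 2, $\mathcal H$ is at least of order $\ln^2n$, and $L\ln L\le\min\{\mathcal H,K\ln K\}$. Apply Theorem 1. $\square$

**Remark 1.** The design needs no search over subsets. Start with $\kappa=\ln n+3$. In each round, use one plus the mean of $\varphi$ on $S$ in place of $\bar\varphi$. If this threshold exceeds $D$, double $\kappa$ and restart. By Step 1, no restart occurs once $\kappa\ge\mathcal H+\ln n+3$. Thus polynomially many minimum-cost flow problems yield a signal meeting the upper bound.

### C. Stem number and a universal switching signal

Theorem 1 switches edges individually. In a generalized stem, selecting subsystem $i$ switches on every edge of color $i$, so a different construction is needed. In this subsection $N\ge2$ and all weights are one.

**Definition 4.** For the state vertices of a generalized stem, define from the leaves upward
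$$\rho(v)=\Big(1+\sum_{v'\text{ a child of }v}\rho(v')^{1/d(v)}\Big)^{d(v)}.\tag{6}$$
The *stem number* is $\rho=\rho(r)$.

**Lemma 3.** A generalized stem of height $K$ satisfies $\ln\rho\le\mathcal H+CK\ln(2K)$.

**Proof:** Run a random walk from $r$. At $v$, it stops with probability $\rho(v)^{-1/d(v)}$ and moves to the child $v'$ with probability $(\rho(v')/\rho(v))^{1/d(v)}$. Let $\pi(x)$ be the probability of stopping at $x$, and $\Pi(v)$ that of visiting $v$.

Let $r=v_1,\dots,v_k=x$ be the path to $x$. Let $p_j$ be the probability of the decision taken at $v_j$, the last being to stop. Then $\pi(x)/\Pi(v_j)=p_j\cdots p_k$, and telescoping gives
$$\prod_{j=1}^k\frac{\Pi(v_j)}{\pi(x)}=\prod_{j=1}^kp_j^{-j}=\rho.\tag{7}$$

The vertices with $\pi(x)\le1/(2n)$ have total probability at most $1/2$, and $\ln n\le CK$. Hence some dyadic class $S=\{x:\beta/2<\pi(x)\le\beta\}$, of size $s$, satisfies $\beta s\ge1/(CK)$. Let $f(v)$ be the value of the unique $S$-flow on the edge entering $v$. Averaging the logarithm of (7) over $S$ gives
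$$\ln\rho\le\frac1s\sum_vf(v)\ln f(v)+\frac1s\sum_vf(v)\ln\frac{2\Pi(v)}{\beta f(v)}.$$

The first term is at most $\mathcal H$. At each depth, the $\Pi(v)$ sum to at most one and the $f(v)$ sum to some $s'\le s$. By concavity of the logarithm, this depth contributes at most $(s'/s)\ln(2/(\beta s'))\le\ln(2CK)+1$ to the second term. There are $K$ depths. $\square$

We next construct short schedules that distinguish the members of any small set of color words. For $w\in[N]^\ell$, put $A_w=A_{w_\ell}\cdots A_{w_1}$. For $t\in\mathbb R^{\ell\times N}$, put
$$g(t)=g_\ell\cdots g_1,\qquad g_j=e^{t_{j1}A_1}\cdots e^{t_{jN}A_N}.$$
As a formal series in the $A_i$, the part of $g(t)$ of degree $\ell$ is $\sum_w\phi_w(t)A_w$. Each $\phi_w$ is a homogeneous polynomial of degree $\ell$ with nonnegative coefficients, and $\sum_w\phi_w(t)=(\sum_{j,i}t_{ji})^\ell/\ell!$. Writing $\|t\|_1=\sum_{j,i}|t_{ji}|$, we get
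$$\sum_w|\phi_w(t)|\le1\quad\text{whenever }\|t\|_1\le1.\tag{8}$$

**Lemma 4.** For every $K\ge1$ there are $\zeta\in[(2K)^{-CK},1]$ and an integer $\gamma\le CK^2$ with the following property. For each $0\le\ell\le K$ there is a sequence $t^1,t^2,\dots$ with $\|t^j\|_1\le1$ such that, for all $b\ge1$ and all $z\in\mathbb R^{[N]^\ell}$ with at most $b$ nonzero entries,
$$\max_{j\le\gamma b}\Big|\sum_wz_w\phi_w(t^j)\Big|\ge\zeta\|z\|_\infty.$$

**Proof:** The case $\ell=0$ is trivial. Otherwise, draw all entries of all $t^j$ independently and uniformly from $[-1/(N\ell),1/(N\ell)]$.

Fix $z$ with $\|z\|_\infty=1$, and put $F=\sum_wz_w\phi_w$. The monomial $t_{1w_1}\cdots t_{\ell w_\ell}$ has coefficient $z_w$ in $F$. Every other monomial of degree $\ell$ omits one of its variables and is therefore orthogonal to it. Hence $(\mathbb EF^2)^{1/2}\ge(\sqrt3N\ell)^{-\ell}$. By Lemma 1, $|F|\ge2\zeta$ with probability at least $1/2$, where $\zeta=(2K)^{-C_1K}$ for a suitable integer $C_1=C_1(N)$.

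At most $(3N^K/\zeta)^b$ such vectors $z$ have at most $b$ nonzero entries, all in $\zeta\mathbb Z$. Take $\gamma=\lceil\log_2(12N^K/\zeta)\rceil$. The probability that, for some $b$, one of them has $|F(t^j)|<2\zeta$ for all $j\le\gamma b$ is at most $\sum_{b\ge1}4^{-b}<1$. Fix a sequence for which this does not happen.

Rounding the entries of a general $z$ toward zero, to multiples of $\zeta$, preserves $\|z\|_\infty=1$. By (8), it changes $F$ by at most $\zeta$. $\square$

These schedules contain negative durations, which the next lemma removes. A *list* is a finite sequence of pairs $(i_l,s_l)\in[N]\times\mathbb R$. Its length is $\sum_l|s_l|$, and its partial products are $\Psi_l=e^{s_1A_{i_1}}\cdots e^{s_lA_{i_l}}$. A list with nonnegative durations and length at most $T$ defines a switching signal, read backward from time $T$. Its partial products are then values of $\Phi(T,\cdot)$.

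**Lemma 5.** Suppose that every product of $K$ of the $A_i$ vanishes, and take a list whose full product is $I$. For $\nu=1,\dots,2K$, form a copy in which every negative duration is multiplied by $1-2\nu$. Concatenate these copies. The new list has nonnegative durations and at most $4K^2$ times the original length. Its partial products $\Psi_{\nu,l}$, at position $l$ of copy $\nu$, satisfy
$$\Psi_l=\sum_{\nu=1}^{2K}(-1)^{\nu-1}\binom{2K}{\nu}\Psi_{\nu,l}.$$

**Proof:** The length bound follows from $\sum_{\nu=1}^{2K}(2\nu-1)=4K^2$.

Let $\Psi_l(\nu)$ be the partial products of copy $\nu$ alone, and $P(\nu)$ its full product. Then $\Psi_{\nu,l}=Q(\nu)\Psi_l(\nu)$, where $Q(1)=I$ and $Q(\nu+1)=Q(\nu)P(\nu)$. Expand everything as a formal series in the $A_i$. The parts of degree $d$ of $P(\nu)$ and $\Psi_l(\nu)$ are polynomials in $\nu$ of degree at most $d$. The homogeneous parts of $Q$ obey
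$$Q_d(\nu+1)-Q_d(\nu)=\sum_{j<d}Q_j(\nu)P_{d-j}(\nu).$$
By induction, $Q_d$ is a polynomial of degree at most $2d$.

The recursion is now a polynomial identity, so it also holds at $\nu=0$. Since $P(0)=I$, we get $Q(0)=I$. Only degrees $d<K$ survive. Thus $Q(\nu)\Psi_l(\nu)$ is a polynomial of degree less than $2K$ whose value at zero is $\Psi_l$. Its finite difference of order $2K$ vanishes, which is the stated identity. $\square$

**Proposition 2.** Let $n\le N^K$. There is a signal $\sigma$, depending only on $N,T,n,K,\epsilon$, such that every generalized stem with unit weights, at most $n$ state vertices and height at most $K$ satisfies
$$\tfrac12\ln\mathcal E_\sigma\le\ln\rho+\epsilon K\ln n+C_\epsilon K\ln(2K).$$

**Proof:** Put $q=\lceil2/\epsilon\rceil$, $\ell=\lceil K/q\rceil$ and $M=\gamma n$. Note that $\ln M\le CK$. For each $k\in[K]$, fix cuts $1=k_0\le k_1\le\dots\le k_q=k$ with $\ell_a:=k_a-k_{a-1}\le\ell$. Let $t_a^j$ be the sequence of Lemma 4 for words of length $\ell_a$, and put
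$$\Gamma_a(j)=\sum_{w\in[N]^{\ell_a}}\phi_w(t_a^j)A_w.$$

Let $\|p\|=1$, and let $k$ be the depth of an entry of $p$ of largest modulus. Step 1 finds indices $j_1,\dots,j_q\in[M]$ such that
$$\begin{gathered}|p^\top\Gamma_q(j_q)\cdots\Gamma_1(j_1)\mathbf e_r|\ge(2K)^{-C_\epsilon K},\\ \sum_ak_a\ln j_a\le\ln\rho+\epsilon K\ln n+C_\epsilon K\ln(2K).\end{gathered}\tag{9}$$
Step 2 builds one signal that detects all these products.

*Step 1.* Let $h(v)$ be the number of vertices in the subtree of $v$, and put $\lambda(v)=\ln\rho(v)+\ell\ln h(v)$.

Suppose $v$ has depth $d=k_{a-1}$. List its descendants at depth $k_a$ as $v_1,v_2,\dots$, in decreasing order of $\lambda$; if $\ell_a=0$, the only one is $v$. Iterating (6), and using that depths increase, gives $\sum_i\rho(v_i)^{1/d}\le\rho(v)^{1/d}$. Also $\sum_ih(v_i)\le h(v)$. Hölder's inequality then gives
$$\sum_ie^{\lambda(v_i)/(d+\ell)}\le e^{\lambda(v)/(d+\ell)}.$$
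Since $k_a\le d+\ell$, it follows that
$$\lambda(v_i)+k_a\ln i\le\lambda(v).\tag{10}$$

Define $F_{a,v}(j_a,\dots,j_q)=p^\top\Gamma_q(j_q)\cdots\Gamma_a(j_a)\mathbf e_v$. Let $\mu(v)$ be the largest $|p_x|$ over the descendants $x$ of $v$ at depth $k$, or zero if there are none. By Definition 2, the paths from $v$ to the $v_i$ have distinct color words $w^i$. Writing $\mathbf j=(j_{a+1},\dots,j_q)$, we have
$$F_{a,v}(j_a,\mathbf j)=\sum_i\phi_{w^i}(t_a^{j_a})F_{a+1,v_i}(\mathbf j).\tag{11}$$
By (8), $|F_{a,v}|\le\mu(v)$ for all indices.

Set $\delta=K\ln(\gamma n^{1/q^2})$, $\eta_{q+1}=1$ and $\eta_a=(\zeta\eta_{a+1}/2)^{q^2+1}$. We claim that if $\mu(v)>0$, then some indices in $[M]$ satisfy
$$|F_{a,v}|\ge\eta_a\mu(v),\qquad\sum_{a'\ge a}k_{a'}\ln j_{a'}\le\lambda(v)+(q-a+1)\delta.\tag{12}$$
For $a=q+1$ this holds because $F_{q+1,v}=p_v$. Assume it holds for $a+1$.

Put $\theta=\zeta\eta_{a+1}/2$. For $0\le b\le q^2$, let $I_b$ consist of the indices $i\le n^{b/q^2}$ in the list of descendants, and let $I_{-1}=\emptyset$. Put $\mu_b=\max_{i\notin I_{b-1}}\mu(v_i)$, an empty maximum being zero. Then $\mu_0=\mu(v)$ and $\mu_{q^2+1}=0$. Take the least $b$ with $\mu_{b+1}\le\theta\mu_b$. Then $\mu_b\ge\theta^{q^2}\mu(v)$, and $\mu_b=\mu(v_{i^*})$ for some $i^*\in I_b\setminus I_{b-1}$.

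Choose $\mathbf j$ by applying (12) to $v_{i^*}$. The vector $(F_{a+1,v_i}(\mathbf j))_{i\in I_b}$ then has an entry of modulus at least $\eta_{a+1}\mu_b$. By Lemma 4, there is
$$j_a\le\gamma|I_b|\le\min\{M,\ \gamma n^{1/q^2}i^*\}$$
for which the terms of (11) with $i\in I_b$ have a sum of modulus at least $2\theta\mu_b$. By (8), the other terms contribute at most $\mu_{b+1}\le\theta\mu_b$. Hence $|F_{a,v}|\ge\theta\mu_b\ge\eta_a\mu(v)$. Moreover $k_a\ln j_a\le k_a\ln i^*+\delta$, so (10) gives the second part of (12).

Apply (12) at the root. We have $\mu(r)\ge n^{-1/2}$ and $\eta_1\ge(2K)^{-C_\epsilon K}$, while
$$\lambda(r)+q\delta\le\ln\rho+(2K/q+1)\ln n+qK\ln\gamma.$$
Since $\ln n\le CK$, this proves (9).

*Step 2.* Let $\tau\in(0,1]$, to be fixed below. For each $k\in[K]$, form an auxiliary tree with $q$ layers. A branch chooses successively
$$(j_q,\beta_q),\dots,(j_1,\beta_1)\in[M]\times\{0,\dots,K-1\}.$$
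The edge that chooses $(j_a,\beta_a)$ carries the list of $g(\beta_a\tau_at_a^{j_a})$, where $\tau_a=\tau/(j_a\cdots j_q)$.

Traverse this tree depth first. On descending an edge, append its list. On returning, append the same list in reverse order with opposite durations. At each leaf, append $(i,\tau_0),(i,-\tau_0)$ for every $i\in[N]$, where $\tau_0=\tau M^{-q}$. Concatenate the traversals for all $k$.

The full product is $I$, and the total length is at most
$$2K\big(qK^{q+1}(1+\ln M)^q+NK^q\big)\tau\le(2K)^{C_\epsilon}\tau.$$
Choose $\tau=(2K)^{-C'_\epsilon}$ so that the list produced by Lemma 5 has length at most $T$. It defines $\sigma$, which is arbitrary on the unused initial interval. Nothing in this construction depends on the stem.

Put $Y^2=p^\top W_\sigma p=\int_0^T\|p^\top\Phi(T,t)B_{\sigma(t)}\|^2dt$, and let $i_0$ be the color of the input edge. Fix a leaf, and let $l$ be the position just before its pair $(i_0,\tau_0)$. In copy $\nu$, this pair contributes $\int_0^{\tau_0}y(s)^2ds$ to $Y^2$, where
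$$y(s)=p^\top\Psi_{\nu,l}e^{sA_{i_0}}\mathbf e_r.$$
This is a polynomial of degree less than $K$. Its Legendre expansion gives $|y(0)|\le K\tau_0^{-1/2}Y$. Lemma 5 now yields
$$\big|p^\top g(\beta_q\tau_qt_q^{j_q})\cdots g(\beta_1\tau_1t_1^{j_1})\mathbf e_r\big|\le4^KK\tau_0^{-1/2}Y.$$

The expression inside the modulus is a polynomial of degree less than $K$ in each $\beta_a$. By Lagrange interpolation, each of its coefficients is at most $(2K)^{qK}$ times its largest modulus on $\{0,\dots,K-1\}^q$. The coefficient of $\prod_a\beta_a^{\ell_a}$ is
$$\Big(\prod_a\tau_a^{\ell_a}\Big)\,p^\top\Gamma_q(j_q)\cdots\Gamma_1(j_1)\mathbf e_r,$$
and $\prod_a\tau_a^{\ell_a}\ge\tau^K\prod_aj_a^{-k_a}$. With the indices from (9), we conclude that
$$-\ln Y\le\ln\rho+\epsilon K\ln n+C_\epsilon K\ln(2K).$$
This holds for every unit vector $p$, which proves the proposition. $\square$

### D. Energy formula for generalized stems

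**Theorem 2.** Fix $N\ge2$, $T>0$ and $a_0\in(0,1]$. Suppose that $\mathcal G_c$ is a generalized stem of height $K$ whose weights have moduli in $[a_0,1]$. Then
$$\big|\tfrac12\ln\mathcal E-\ln\rho\big|\le\epsilon K\ln n+C_\epsilon K\ln(2K),$$
and the same holds with $\mathcal H$ in place of $\ln\rho$. The upper bound is achieved by a signal depending only on $N,T,n,K,\epsilon$. In particular, if $K=O(\ln n)$, then
$$\ln\mathcal E=(2+o(1))\ln\rho=(2+o(1))\mathcal H.$$

**Proof:** Divide each state by the product of the weights on the path leading to it. This makes all weights one and changes $\frac12\ln\mathcal E_\sigma$ by at most $K\ln(1/a_0)$. Theorem 1 with $\Delta=N$ and Proposition 2 give
$$(1-\epsilon)\mathcal H-C_\epsilon\ln n\le\tfrac12\ln\mathcal E\le\ln\rho+\epsilon K\ln n+C_\epsilon K\ln(2K).$$
Both estimates now follow from Lemma 3, since $\mathcal H\le K\ln n$ and $\ln n\le CK$. If $K=O(\ln n)$, the error is $o(\ln^2n)$ because $\epsilon$ is arbitrary. By Lemma 2(b), it is $o(\mathcal H)$. $\square$

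Thus, on a stem of logarithmic height, the coloring does not affect the leading term, and switching the edges individually does not improve it. The same signal also applies to general graphs.

**Corollary 2.** Fix $m,\Delta,T$. Every graph as in Section II-B carries a system with $\Delta$ subsystems and $\ln\mathcal E=O(R\ln n)$. This is within a constant factor of $\ln\mathcal E^*(\mathcal G)$ for large $n$ if $R=O(\ln n)$, or if $R\ge n^\delta$ for a fixed $\delta>0$.

**Proof:** Take a shortest-path forest from $U$ with unit weights, and give distinct colors to the edges leaving each vertex. Edges leaving the same input are active at different times. The Gramian is therefore block diagonal, with one block for each input edge. Each block is the Gramian of a generalized stem of height at most $R$, with at most $\min\{n,\Delta^R\}$ state vertices.

Proposition 2 treats all blocks with one signal, and Lemmas 2 and 3 give the bound. In the two stated cases, Lemma 2 gives $\mathcal H=\Theta(R\ln n)$, and Corollary 1 applies. $\square$

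The last corollary makes no sparsity assumption.

**Corollary 3.** Fix $N\ge2$, $m$ and $T$. Over all $n$-state systems (1) with $\|A_i\|,\|B_i\|\le1$,
$$\inf\mathcal E=n^{(1+o(1))\log_Nn}.$$
This value is attained by the unit-weight stem formed by the first $n$ vertices of the complete $N$-ary tree in breadth-first order.

**Proof:** This stem satisfies the norm bounds and has height $K=\log_Nn+O(1)$. An edge entering depth $j$ carries at most $N^{K-j+1}$ units of any flow. Hence $\mathcal H\le(1+o(1))\ln^2n/(2\ln N)$, and Theorem 2 gives the upper bound.

Now take any system and any signal. Attach to each input $u$ an infinite complete $N$-ary tree with unit weights and distinct colors on sibling edges. To the vertex $x$ reached from $u$ by the colors $i_1,\dots,i_k$, assign the vector
$$b_x=A_{i_k}\cdots A_{i_2}B_{i_1}\mathbf e_u,\qquad\|b_x\|\le1.$$
Let $y_x\in L^2([0,T];\mathbb R^m)$ be the kernel that maps the input to the final state at $x$ in this forest. The Peano–Baker series reads $\Phi(T,t)B_{\sigma(t)}=\sum_xb_xy_x(t)^\top$, and $\sum_x\|y_x\|_{L^2}<\infty$.

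Expand the exterior product of the $n$ rows of this series and use Hadamard's inequality. With $\widehat W_S$ the Gram matrix of $(y_x)_{x\in S}$, we get
$$\sqrt{\det W_\sigma}\le\sum_{|S|=n}\sqrt{\det\widehat W_S}.$$
Proposition 1 applies to each term, on a finite truncation of the forest.

Let $l_S$ be the mean depth of $S$. Then $l_S\ln(2N)\le\epsilon\,c(S)+C_\epsilon$, and
$$\sum_S(2N)^{-nl_S}\le\Big(\sum_x(2N)^{-d(x)}\Big)^n=m^n.$$
It follows that
$$(\det W_\sigma)^{1/(2n)}\le C_{\epsilon,m}\,n^2\sup_Se^{-(1-2\epsilon)c(S)}.$$
Lemma 2(b) with $\Delta=N$ gives $\ln\mathcal E_\sigma\ge(1-2\epsilon-o(1))\ln^2n/\ln N$. Let $\epsilon\to0$. $\square$

**Example 2.** Return to Example 1, where $k=\log_2n+o(1)$. Bound each edge load above by the size of the subtree it enters. For a lower bound, take $S$ to be the last level of the binary tree. The two congestion indices are $\frac32k^2\ln2+O(k\ln k)$ and $\frac12k^2\ln2+O(k\ln k)$. By Theorem 2, the energies are
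$$n^{(3+o(1))\log_2n}\qquad\text{and}\qquad n^{(1+o(1))\log_2n}.$$
In the first stem, all the flow to the tree must share the path.

**Example 3.** Take a bidirectional cubic grid of fixed dimension $d\ge2$ with one input. Its radius has order $n^{1/d}$. By Corollaries 1 and 2, $\ln\mathcal E^*=\Theta(n^{1/d}\ln n)$, and a bounded number of subsystems achieves this order. By (2), every LTI system carried by the same grid has $\ln\mathcal E\ge(2-o(1))n\ln n$.

## IV. Conclusions

We have related the control energy of switched linear systems to congestion in their graphs. With bounded degrees and weights, a fixed horizon and a fixed number of inputs, the congestion index gives the order of the optimal logarithmic energy when the number of subsystems is unrestricted. It also gives the leading constant when paths are short. Generalized stems of logarithmic height, with weights of order one, reach this optimum using only their own subsystems.

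We have not determined the leading constant when $L\ln L$ is comparable to $\mathcal H$, nor whether a bounded number of subsystems attains $\mathcal H$ on every bounded-degree graph. Formulas for prescribed generalized cacti that contain buds, and for signals chosen after the target, also remain open.

## References

[1] Z. Sun, S. S. Ge, T. H. Lee, "Controllability and reachability criteria for switched linear systems," *Automatica*, vol. 38, 2002.

[2] C.-T. Lin, "Structural controllability," *IEEE Trans. Autom. Control*, vol. 19, 1974.

[3] X. Liu, H. Lin, B. M. Chen, "Structural controllability of switched linear systems," *Automatica*, vol. 49, 2013.

[4] Y. Zhang, Y. Xia, A. Li, "Generalized cactus and structural controllability of switched linear continuous-time systems," arXiv:2309.10753.

[5] G. Yan, J. Ren, Y.-C. Lai, C.-H. Lai, B. Li, "Controlling complex networks: How much energy is needed?" *Phys. Rev. Lett.*, vol. 108, 2012.

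[6] G. Yan et al., "Spectrum of controlling and observing complex networks," *Nature Physics*, vol. 11, 2015.

[7] F. Pasqualetti, S. Zampieri, F. Bullo, "Controllability metrics, limitations and algorithms for complex networks," *IEEE Trans. Control Netw. Syst.*, vol. 1, 2014.

[8] A. Olshevsky, "Eigenvalue clustering, control energy, and logarithmic capacity," arXiv:1511.00205.

[9] Y.-Z. Chen, L.-Z. Wang, W.-X. Wang, Y.-C. Lai, "Energy scaling and reduction in controlling complex networks," *R. Soc. Open Sci.*, vol. 3, 2016.

[10] A. Li, S. P. Cornelius, Y.-Y. Liu, L. Wang, A.-L. Barabási, "The fundamental advantages of temporal networks," *Science*, vol. 358, 2017.

[11] A. Li, S. P. Cornelius, Y.-Y. Liu, L. Wang, A.-L. Barabási, "Control energy scaling in temporal networks," arXiv:1712.06434.

[12] Y. Zhao, J. Cortés, "Gramian-based reachability metrics for bilinear networks," arXiv:1509.02877.

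[13] S. Karlin, J. McGregor, "Coincidence probabilities," *Pacific J. Math.*, vol. 9, 1959.

[14] F. T. Leighton, B. M. Maggs, S. B. Rao, "Packet routing and job-shop scheduling in O(congestion + dilation) steps," *Combinatorica*, vol. 14, 1994.

[15] R. Baraniuk, M. Davenport, R. DeVore, M. Wakin, "A simple proof of the restricted isometry property for random matrices," *Constr. Approx.*, vol. 28, 2008.

[16] A. Leibman, "Polynomial sequences in groups," *J. Algebra*, vol. 201, 1998.

[17] A. Carbery, J. Wright, "Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$," *Math. Res. Lett.*, vol. 8, 2001.

[18] R. K. Ahuja, T. L. Magnanti, J. B. Orlin, *Network Flows*, Prentice Hall, 1993.
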